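# Beyond Convergence: The Exact Minimax Merge Distortion of Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The merge distortion metric measures how far a hierarchical clustering of a sample is from the cluster tree of the underlying density. Eldridge, Belkin and Wang, who introduced it, proved convergence in this metric for split tree clustering and for robust single linkage. Later work identified the optimal order of convergence for Hölder densities, with unmatched constants.

In this paper we determine the minimax merge distortion up to a factor $1+o(1)$. The result holds for Hölder densities of every exponent $\beta\le1$, in every dimension $d$, on Euclidean space and on compact manifolds. The optimum is attained by a split tree, and its constant takes one form for $d=1$ and another for $d\ge2$.

Finally, we find the worst-case order of the merge distortion of robust single linkage on $\mathbb R^d$, $d\ge2$, for every number of neighbors $k$. It is polynomially worse than the optimum, even when an oracle chooses $k$.

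## 1 Introduction

The connected components of the superlevel sets of a density $f$ form a tree, which Hartigan (1975) proposed as the target of hierarchical clustering. To compare a tree built from a sample with this target, Eldridge, Belkin and Wang (2015) give each empirical cluster the height of its least dense point. The *merge distortion* is then the largest error in the height at which two sample points merge. Convergence in this metric is stronger than Hartigan consistency.

Eldridge et al. prove two convergence theorems for $L$-Lipschitz densities. On a compact manifold, the split tree with fixed connection radius $2\varepsilon$ eventually has distortion at most $(4L+1)\varepsilon$. On $\mathbb R^d$, robust single linkage converges if $f$ has compact support and finitely many clusters at each level. Neither theorem says how small the distortion can be with $n$ points, or which algorithm is better.

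In this paper we answer both questions. For $L$-Lipschitz densities whose largest possible value is $\Lambda$, the smallest worst-case expected distortion of any algorithm is asymptotic to
$$
2\left(\frac{d(d+1)\Lambda L^d}{v_d}\,\frac{\log n}{n}\right)^{1/(d+2)}\ \text{ if } d\ge2,
\qquad
\left(4\Lambda L\,\frac{\log n}{n}\right)^{1/3}\ \text{ if } d=1,
$$
where $v_d$ is the volume of the unit ball. The second expression is smaller, by a factor $2^{1/3}$, than the first one evaluated at $d=1$. We prove the corresponding formula for every Hölder exponent $\beta\le1$ and show that a split tree attains it. Robust single linkage misses even the exponent: for $d\ge2$ its best rate is $(\log n/n)^{\beta/(d+3\beta)}$, against the optimal $(\log n/n)^{\beta/(d+2\beta)}$.

**Previous work.** Chaudhuri and Dasgupta (2010) introduced robust single linkage and gave finite-sample guarantees, extended by Chaudhuri et al. (2014) and, on manifolds, by Balakrishnan et al. (2013). The split tree algorithm derives from Chazal et al. (2013). Jiang (2017) and Rolle and Scoccola (2024) prove consistency of other algorithms in merge distortion or related distances.

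The closest work is that of Wang, Lu and Rinaldo (2019). Under a separation criterion which they relate to merge distortion, they show that cluster trees of Hölder densities on $\mathbb R^d$ have the same minimax rate as density estimation in the supremum norm. They do not determine the constant. They also treat $\beta>1$, which we do not.

For the supremum norm, exact constants are due to Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999) and Bertin (2004). We take from this literature the kernel, the balance of bias against noise, and the use of a product prior on many bumps. Kim et al. (2016) observed that merge distortion equals supremum distance for the trees of two continuous functions, each carrying its own heights. That identity does not apply to the loss of Eldridge et al., where the algorithm supplies only a hierarchy and the heights come from the true density. The new steps here are a lower bound for arbitrary hierarchies and a barrier argument in dimension one.

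The exponent $\beta/(d+3\beta)$ appears in the upper bounds of Kpotufe and von Luxburg (2011) for nearest neighbor trees, and our upper bound for robust single linkage follows the method of Chaudhuri and Dasgupta. Our contribution for that algorithm is the matching lower bound. Its use of percolation goes back to Hartigan (1981); see also Penrose (1995).

## 2 Preliminaries and definitions

Let $\mathcal M$ be either $\mathbb R^d$ or a compact, connected, smooth $d$-dimensional submanifold without boundary of a Euclidean space. Write $\rho$ for geodesic distance. We use the standard estimates
$$
\|x-y\|\le\rho(x,y)\le\bigl(1+O(\|x-y\|^2)\bigr)\|x-y\|,
\qquad
\operatorname{vol}\{y\in\mathcal M:\|x-y\|\le t\}=(1+O(t^2))v_dt^d,
\tag{1}
$$
which hold uniformly on $\mathcal M$ as $\|x-y\|,t\to0$.

**Definition 1 (Hölder densities).** Fix $\beta\in(0,1]$, $L>0$ and $H\in(1/\operatorname{vol}\mathcal M,\infty]$, with $1/\infty=0$. The class $\mathcal F$ consists of the probability densities on $\mathcal M$ with $f\le H$ and $|f(x)-f(y)|\le L\rho(x,y)^\beta$. We put $\Lambda=\sup_{f\in\mathcal F}\max f$.

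Thus $1/\operatorname{vol}\mathcal M<\Lambda<\infty$, even if $H=\infty$. On $\mathbb R^d$ the members of $\mathcal F$ vanish at infinity, but they may have unbounded support and infinitely many clusters at a level. Let $X_n$ consist of $n$ independent draws from $f\in\mathcal F$.

**Definition 2 (Cluster tree).** A cluster tree $T$ on $X_n$ is a family of subsets of $X_n$, including $X_n$ itself, any two of which are nested or disjoint. We write $T(x,y)$ for the smallest cluster containing $x$ and $y$.

**Definition 3 (Merge distortion; Eldridge et al., 2015).** Let $m_f(x,y)$ be the largest $\lambda$ for which $x$ and $y$ lie in one component of $\{f\ge\lambda\}$. Let $m_T(x,y)=\min_{z\in T(x,y)}f(z)$. The merge distortion of $T$ is
$$
\operatorname{dis}(T,f)=\max_{x,y\in X_n}|m_T(x,y)-m_f(x,y)|.
$$

The largest $\lambda$ exists because positive superlevel sets are compact and $\mathcal M$ is connected. Note that $\operatorname{dis}(T,f)\le\Lambda$.

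Throughout, $n$ is large. Positive constants $c,C$ and asymptotic notation may depend on $\mathcal M,\beta,L,H$ and on parameters declared fixed, but are uniform over $f\in\mathcal F$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $|\phi|\le b$ and $\int\phi^2f\le\sigma^2$, then
$$
\Pr\left(\Bigl|\frac1n\sum_{x\in X_n}\phi(x)-\int\phi f\Bigr|>\sigma\sqrt{\frac{2t}n}+\frac{bt}n\right)\le2e^{-t}.
\tag{2}
$$

The *$r$-proximity graph* of a finite set joins points at Euclidean distance at most $r$. The following familiar observation turns connected sets into connected graphs.

**Lemma 1.** *Let $Y$ be finite, and let $S$ be a connected set whose points are all within $r/4$ of $Y$. Then the points of $Y$ within $r/4$ of $S$ induce a connected subgraph of the $r$-proximity graph of $Y$.*

*Proof.* Any two points of $S$ are joined by a finite chain in $S$ with steps at most $r/2$. Moving each point of the chain by at most $r/4$ leaves steps at most $r$. ∎

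## 3 The minimax merge distortion

A large distortion arises from two mistakes: the algorithm overlooks a peak in one place, and it merges the points of that peak through a cluster containing an overlooked hole. When $d\ge2$, clusters can grow around obstacles, so the two mistakes may be far apart. When $d=1$, a single low point stops a cluster, which ties the location of the second mistake to that of the first. We record this difference by setting
$$
p=\begin{cases}2&d=1,\\1&d\ge2,\end{cases}
\qquad
h=\left(\frac{d(d+\beta)\Lambda}{p\,\beta^2v_dL^2}\,\frac{\log n}n\right)^{1/(d+2\beta)},
\qquad
a=Lh^\beta .
$$

**Theorem 1 (Exact minimax merge distortion).** *For every $d\ge1$ and $\beta\in(0,1]$,*
$$
\inf_T\ \sup_{f\in\mathcal F}\ \mathbb E\operatorname{dis}(T,f)=(2+o(1))\,a,
$$
*where the infimum is over all algorithms, possibly randomized, which map $X_n$ to a cluster tree. The split tree of Section 4 attains this value.*

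The theorem follows from Theorems 2 and 3 below. To interpret it, let $a_*$ be the value of $a$ computed with $p=1$. For $d=1$ this is the expression found by Korostelev and Nussbaum (1999) for the minimax supremum error of a density estimate on an interval. The minimax merge distortion is asymptotic to $2a_*$ for $d\ge2$, and to $2^{(1+\beta)/(1+2\beta)}a_*$ for $d=1$.

Both halves of the proof use the profile $\kappa(t)=(1-t^\beta)_+$ and its integrals $I_j=\int_{\mathbb R^d}\kappa(\|u\|)^j\,du$. Polar coordinates give $I_2=2\beta^2v_d/((d+\beta)(d+2\beta))$. With $\ell=\frac d{d+2\beta}\log n$, the definition of $h$ yields
$$
\frac{p\,n\,a^2h^dI_2}{2\Lambda}=\ell,
\qquad
e^{\ell-o(\ell)}\le h^{-d}\le e^\ell .
\tag{3}
$$

## 4 Optimality of split-tree clustering

Define
$$
K_x(y)=\frac{\kappa(\|x-y\|/h)}{I_1h^d},
\qquad
\hat f(x)=\frac1n\sum_{y\in X_n}K_x(y),
\qquad
r=\frac h{\log n}.
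$$
Form the $r$-proximity graph of $X_n$. The *split tree* $T$ consists of the root $X_n$ and the components of the subgraphs induced by $\{\hat f\ge t\}$, for all $t$. The algorithm needs only $d,\beta,L,\Lambda$ and the Euclidean distances between sample points.

**Theorem 2.** *The split tree satisfies $\sup_{f\in\mathcal F}\mathbb E\operatorname{dis}(T,f)\le(2+o(1))a$.*

Fix $\eta\in(0,1)$. For $s\in X_n$, let $C_s$ be the component containing $s$ at threshold $\hat f(s)$. We first show that it is enough to bound how far $f$ can fall within $C_s$.

**Lemma 2.** *With probability at least $1-1/n$,*
$$
\operatorname{dis}(T,f)\le2\eta a+\max_{s\in X_n,\ z\in C_s}\bigl(f(s)-f(z)\bigr).
$$

*Proof.* Note that $Lr^\beta=o(a)$. Take a maximal subset of $\{f\ge\eta a\}$ with pairwise distances greater than $r/8$. The balls of radius $r/16$ about its points are disjoint and have mass at least $q=car^d$, so there are at most $1/q$ of them. By (3), $nq\ge n^c$. The probability that one of them is empty is therefore at most $e^{-nq}/q\le1/n$. Assume none is empty. Then every point of $\{f\ge\eta a\}$ is within $r/4$ of $X_n$. Let $x,y\in X_n$.

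*Part I: $m_T(x,y)$ is not too high.* Suppose $T(x,y)$ is connected in the graph. Replace the edges of a path in it by geodesics, each of length at most $2r$. This gives $m_f(x,y)\ge m_T(x,y)-Lr^\beta$.

Otherwise $T(x,y)=X_n$ and the graph is disconnected, so $\{f\ge\eta a\}\ne\mathcal M$ by Lemma 1. Either $f<\eta a$ everywhere, or $f$ takes the value $\eta a$ within $r/4$ of a sample point. In both cases $m_T(x,y)\le2\eta a$.

*Part II: $m_T(x,y)$ is not too low.* We may assume $m_f(x,y)\ge\eta a$. Lemma 1 gives a graph path from $x$ to $y$ on which $f\ge m_f(x,y)-\eta a$. Let $s$ minimize $\hat f$ on this path. Then $T(x,y)\subseteq C_s$, so $m_f(x,y)-m_T(x,y)\le\eta a+f(s)-\min_{C_s}f$. ∎

We next separate bias from noise. Put $\theta=I_2/I_1$ and $\xi(x)=\hat f(x)-\int K_xf$. Integrating (1) over the level sets of the kernel gives
$$
\int K_x=1+O(h^2),
\qquad
\int K_x^2=(1+O(h^2))\frac{I_2}{I_1^2h^d}.
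\tag{4}
$$
On the support of $K_x$ we have $\|x-y\|^\beta=h^\beta(1-I_1h^dK_x(y))$. Hence $\int K_x(y)\rho(x,y)^\beta\,dy=(1-\theta+O(h^2))h^\beta$. Since $h^2=o(a)$,
$$
|\hat f(x)-f(x)-\xi(x)|\le(1-\theta+\eta)a\qquad\text{for all }x\in\mathcal M.
\tag{5}
$$
The next lemma, proved in Appendix A.1, lets us control the noise through a deterministic finite set.

**Lemma 3.** *There is a constant $\delta\in(0,\eta^{1/\beta}]$ with the following property. For any deterministic $Z\subset\mathcal M$ with $|Z|\le n$, with probability $1-O(1/n)$ every $x\in X_n$ satisfies:*

1. *$|\xi(x)|\le Ca$;*
2. *$|\xi(x)|\le\eta a$ if $f(x)<\delta$;*
3. *$|\xi(x)-\xi(u)|\le\eta a$ for every $u\in Z$ with $\rho(x,u)\le\delta h$.*

*Proof of Theorem 2.* Let $\Gamma$ be a maximal subset of $\{f\ge\delta\}$ with pairwise geodesic distances greater than $\delta h$. Counting disjoint balls by their mass gives $|\Gamma|=O(h^{-d})$. Over distance $\delta h$, the density changes by at most $\eta a$.

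If $d\ge2$, put $Z=\Gamma$ and $W=\max_{g\in\Gamma}2|\xi(g)|$.

If $d=1$, then for $g\in\Gamma$ let $J_g$ be the component containing $g$ of the open set $\{f>f(g)-(2+8\eta)a\}$. As $\mathcal M$ is a line or a closed curve, $\partial J_g$ has at most two points. Put
$$
Z=\Gamma\cup\bigcup_{g\in\Gamma}\partial J_g,
\qquad
W=\max_{g\in\Gamma,\ u\in\partial J_g}|\xi(u)-\xi(g)|.
$$
An empty maximum is zero.

In either case $W$ is the largest of $O(h^{-d})$ deviations of the form in (2), with $\phi=2K_g$ or $\phi=K_u-K_g$. Since $(K_u-K_g)^2\le K_u^2+K_g^2$, equation (4) allows
$$
\sigma^2=\Bigl(\frac4p+o(1)\Bigr)\frac{\Lambda I_2}{I_1^2h^d},
\qquad
b=O(h^{-d}).
$$
Take $t=\ell+\sqrt\ell$. By (3), $\sigma\sqrt{2t/n}=(2\theta+o(1))a$ and $bt/n=O(a^2)$. A union bound gives
$$
\Pr\bigl(W>(2\theta+\eta)a\bigr)=O(e^{-\sqrt\ell})=o(1).
$$

Assume that $W\le(2\theta+\eta)a$ and that the events of Lemmas 2 and 3 hold. Let $z\in C_s$. Since $\hat f(z)\ge\hat f(s)$, inequality (5) gives
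$$
f(s)-f(z)\le2(1-\theta+\eta)a+\xi(z)-\xi(s).
\tag{6}
$$
We claim that $f(s)-f(z)\le(2+9\eta)a$.

*Case I: $d\ge2$.* By Lemma 3, $|\xi|\le W/2+\eta a$ on $X_n$. So (6) is at most $(2+5\eta)a$.

*Case II: $d=1$ and $f(s)<\delta$.* We may assume $f(z)<f(s)$. Then $|\xi(s)|,|\xi(z)|\le\eta a$, and (6) is at most $(2+4\eta)a$.

*Case III: $d=1$ and $f(s)\ge\delta$.* Choose $g\in\Gamma$ with $\rho(s,g)\le\delta h$, so that $s\in J_g$. Suppose $C_s\not\subseteq J_g$. Then the geodesic along some edge of $C_s$ passes through a point $u\in\partial J_g$. One endpoint $w$ of this edge has $\rho(w,u)\le r\le\delta h$. Because $f(u)=f(g)-(2+8\eta)a$,
$$
f(w)-f(s)\le-(2+6\eta)a,
\qquad
\xi(w)-\xi(s)\le W+2\eta a\le(2\theta+3\eta)a.
$$
By (5), $\hat f(w)-\hat f(s)\le-\eta a$, which contradicts $w\in C_s$. Hence $z\in J_g$, and the claim follows.

Thus $\operatorname{dis}(T,f)\le(2+11\eta)a$ with probability $1-o(1)$. Whatever the value of $W$, Lemma 2, inequality (6) and part 1 of Lemma 3 give $\operatorname{dis}(T,f)\le Ca$ with probability $1-O(1/n)$. Therefore
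$$
\mathbb E\operatorname{dis}(T,f)\le(2+11\eta)a+o(a)+O(1/n).
$$
Since $1/n=o(a)$ and $\eta$ was arbitrary, the theorem follows. ∎

## 5 A lower bound for all hierarchical clusterings

An arbitrary algorithm need not estimate the density, and its clusters need not be connected. It can also get many heights right for free, since a small cluster automatically receives nearly the true height of its points. We must therefore find nearby points which the tree joins only in a large cluster, and show that a peak may be hidden at those points.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/10)$,*
$$
\inf_T\ \sup_{f\in\mathcal F}\ \Pr\bigl(\operatorname{dis}(T,f)\ge(2-10\varepsilon)a\bigr)\longrightarrow1.
$$

We start from a density with a high plateau, constructed in Appendix A.2.

**Lemma 4.** *There is $f_*\in\mathcal F$ with Hölder constant $L'<L$ whose maximum $\lambda$ lies in $[(1-2\varepsilon)\Lambda,\Lambda)$ and is attained throughout an open set $Q$. Moreover, $Q$ is identified with an open cube in $\mathbb R^d$ by a chart which preserves volume and changes distances by a factor of at most $1+\varepsilon$.*

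We work in this chart. Write $[\,\cdot\,]$ for the $\beta$-Hölder seminorm on $\mathbb R^d$. We need a simple *gluing rule*: if functions bounded by $b$ in absolute value, with seminorms at most $A$, have supports at mutual distance at least $(2b/A)^{1/\beta}$, then their sum has seminorm at most $A$. Indeed, values at points of different supports differ by at most $2b$, and every other pair of points involves at most one summand.

**The local perturbations.** Let
$$
\varphi(u)=(1-3\varepsilon)\bigl(\kappa(\|u\|)-R^{-d}\kappa(\|u\|/R)\bigr).
$$
For a large constant $R$,
$$
\int\varphi=0,\quad|\varphi|\le1,\quad\varphi(0)>1-4\varepsilon,\quad[\varphi]\le1-2\varepsilon,\quad\int\varphi^2\le(1-2\varepsilon)^2I_2.
$$
Choose $\tau\in(0,1/2)$ such that $\varphi(u)\ge1-4\varepsilon$ for $\|u\|\le2\tau$, and write $\varphi_v=\varphi(\cdot-v)$. Put $R'=2R+(7/\varepsilon)^{1/\beta}$. We define a background $\chi$, a closed ball $B$ and a finite set of perturbations $\Psi$. In both cases below, $V\subset B$ is a finite set within $\tau$ of every point of $B$.

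- If $d\ge2$, let $\chi(u)=-7\varphi(u/R')$. This is a crater with $[\chi]\le\varepsilon$, with $\chi(u)\le-4$ for $\|u\|\le\tau$, and with $\chi(u)=0$ for $\|u\|\ge RR'$. Let $B=\{\|u\|\le RR'+1\}$ and $\Psi=\{0\}\cup\{\pm\varphi_v:v\in V\}$.
- If $d=1$, let $\chi=0$ and $B=[-R',R']$, and include $\pm R'$ in $V$. Let $\Psi=\{0\}\cup\{\varphi_v-\varphi_{v'}:v,v'\in V,\ |v-v'|\ge R'\}$.

Using the gluing rule when $d=1$, every $\psi\in\Psi$ satisfies
$$
\int\psi=0,\qquad|\psi|\le1,\qquad[\psi]\le1-2\varepsilon,\qquad\int\psi^2\le p(1-2\varepsilon)^2I_2.
\tag{7}
$$

**The prior.** Take a lattice of spacing $Dh$, with $D$ a large constant. Let $c_1,\dots,c_N$ be its points in the cube concentric with $Q$ and of half the side length, so that $N\asymp h^{-d}$. Call $B_i=c_i+hB$ the $i$th *site*. For $\omega\in\Psi^N$ put
$$
f_\omega(x)=f_*(x)+a\sum_{i=1}^N(\chi+\omega_i)\Bigl(\frac{x-c_i}h\Bigr).
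$$

We check that $f_\omega\in\mathcal F$. The added term is supported in $Q$, has integral zero and has size $O(a)$. So $f_\omega$ is a density bounded by $\Lambda\le H$. For large $D$, the gluing rule bounds the Hölder constant of the added term by $(1-\varepsilon)L$ in the chart, and hence by $L$ for $\rho$. This handles pairs in $Q$, where $f_*$ is constant. If $x$ is in the support of the added term and $y\notin Q$, then $\rho(x,y)\ge c$, and
$$
|f_\omega(x)-f_\omega(y)|\le L'\rho(x,y)^\beta+O(a)\le L\rho(x,y)^\beta.
$$
All other pairs are unaffected.

Draw $\omega$ uniformly from $\Psi^N$, and then draw $X_n$ from $f_\omega$. The perturbations at different sites have disjoint supports, so the likelihood factorizes and the $\omega_i$ are independent given $X_n$. Call site $i$ *ambiguous* if:

1. every value of $\omega_i$ has posterior probability at least $q=e^{-(1-\varepsilon)\ell}$; and
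2. every point of $B_i$ is within $\tau h/4$ of $X_n\cap B_i$.

Ambiguity depends only on $X_n$. By (3), $qN\to\infty$. The next lemma is proved in Appendix A.3.

**Lemma 5.** *With probability tending to one, at least $N/(3|\Psi|)$ sites are ambiguous.*

*Proof of Theorem 3.* Condition on a sample as in Lemma 5 and on the algorithm's randomness. This fixes $T$. It suffices to show that $\operatorname{dis}(T,f_\omega)\ge(2-10\varepsilon)a$ with posterior probability $1-o(1)$, uniformly in the sample and in $T$.

*Case I: $d\ge2$.* Let $\Omega$ be $Q$ with the closed balls of radius $RR'h$ about the $c_i$ removed. This set is connected because $d\ge2$, and $f_\omega\ge\lambda-a$ on it for every $\omega$. Each ambiguous site contains a sample point of $\Omega$. Fix one such point $o$. The clusters $T(o,x)$, $x\in X_n$, are totally ordered by inclusion.

Suppose first that, in some ambiguous site, $T(o,x)$ is the same for all $x\in X_n\cap B_i$. Choose such an $x$ in $\Omega$, and a sample point $z$ within $\tau h$ of $c_i$. Then $z\in T(o,x)$ and $f_\omega(z)\le\lambda-3a$, while $m_{f_\omega}(o,x)\ge\lambda-a$. The distortion is at least $2a$ for every $\omega$.

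Otherwise, by Lemma 1, every ambiguous site contains sample points $x_i,y_i$ with
$$
\|x_i-y_i\|\le\tau h,\qquad T(o,x_i)\subsetneq T(o,y_i).
$$
In particular $y_i\notin T(o,x_i)$. The cluster $T(x_i,y_i)$ meets $T(o,x_i)$ and is not contained in it, so it contains it. Hence it contains $o$, and
$$
T(x_i,y_i)\supseteq T(o,y_i).
\tag{8}
$$

By the pigeonhole principle, there is $v\in V$ such that $\|y_i-c_i-hv\|\le\tau h$ in at least $cN$ ambiguous sites. Sort these sites so that $T(o,y_i)$ is nondecreasing, and split the list into two halves. With posterior probability at least $1-2(1-q)^{cN/3}=1-o(1)$, some $j$ in the first half has $\omega_j=-\varphi_v$ and some $i$ in the second half has $\omega_i=\varphi_v$.

For such $i$ and $j$, (8) gives $y_j\in T(o,y_j)\subseteq T(o,y_i)\subseteq T(x_i,y_i)$. Since $\chi$ varies by at most $\varepsilon$ over distance $2\tau$,
$$
m_T(x_i,y_i)\le f_\omega(y_j)\le\lambda+a\chi(v)-(1-5\varepsilon)a.
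$$
On the other hand, $x_i$ and $y_i$ lie in the ball of radius $2\tau h$ about $c_i+hv$. Bounding $f_\omega$ from below on that ball gives
$$
m_{f_\omega}(x_i,y_i)\ge\lambda+a\chi(v)+(1-5\varepsilon)a.
$$
The difference is at least $(2-10\varepsilon)a$.

*Case II: $d=1$.* In an ambiguous site, choose consecutive sample points $x,y$ for which $T(x,y)$ is maximal under inclusion. Then $T(x,y)\supseteq X_n\cap B_i$. Otherwise some consecutive pair in the site would have exactly one point in $T(x,y)$, and its smallest cluster would strictly contain $T(x,y)$.

Choose $v\in V$ with $|y-c_i-hv|\le\tau h$, then $v'\in\{\pm R'\}$ with $|v-v'|\ge R'$, and then $z\in X_n\cap B_i$ within $\tau h$ of $c_i+hv'$. Note that $|x-y|\le\tau h$. If $\omega_i=\varphi_v-\varphi_{v'}$, then
$$
m_{f_\omega}(x,y)\ge\lambda+(1-4\varepsilon)a,
\qquad
m_T(x,y)\le f_\omega(z)\le\lambda-(1-4\varepsilon)a.
$$
This has posterior probability at least $q$, independently for each ambiguous site. So it occurs at some site with probability at least $1-(1-q)^{cN}=1-o(1)$. ∎

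## 6 The rate of robust single linkage

Now let $\mathcal M=\mathbb R^d$ with $d\ge2$, and fix any $\alpha>0$. For $2\le k\le n$, the graph $G_r$ has as vertices the sample points with at least $k$ sample points, themselves included, within distance $r$. Vertices within distance $\alpha r$ are adjacent. Robust single linkage returns the tree $T_k$ of all components of all the graphs $G_r$. Put
$$
\Delta_k=\min\left\{1,\ \sqrt{\frac{\log n}k}+\Bigl(\frac kn\Bigr)^{\beta/(d+\beta)}\right\}.
$$

**Theorem 4.** *For all large $n$ and all $2\le k\le n$,*
$$
c\Delta_k\le\sup_{f\in\mathcal F}\mathbb E\operatorname{dis}(T_k,f)\le C\Delta_k,
$$
*with $c,C$ independent of $k$ and $n$. Moreover, there are compactly supported $f_n\in\mathcal F$ for which, with probability tending to one,*
$$
\min_{2\le k\le n}\operatorname{dis}(T_k,f_n)\ge c\Bigl(\frac{\log n}n\Bigr)^{\beta/(d+3\beta)}.
$$

In particular, robust single linkage converges uniformly over $\mathcal F$ if and only if $k/\log n\to\infty$ and $k/n\to0$. The second assertion applies to every data-dependent choice of $k$.

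The lower bound reflects the use of a single $k$ at all levels. The two terms of $\Delta_k$ balance at
$$
k_*=\bigl\lceil n^{2\beta/(d+3\beta)}(\log n)^{(d+\beta)/(d+3\beta)}\bigr\rceil.
$$
Fix a compactly supported $g\in\mathcal F$ which is constant and positive on a ball $B_0$ about the origin, for example a low and wide truncated cone. Say that $f\in\mathcal F$ *extends* $g$ if $f=bg$ on the support of $g$, for some $b\in[1/2,1]$.

When $k$ is small, a cluster spreads downhill from $B_0$ before all sample points of $B_0$ have become vertices. This gives the next lemma, proved in Appendix A.4.

**Lemma 6.** *If $f$ extends $g$ and $2\le k\le k_*$, then $\operatorname{dis}(T_k,f)\ge c\min\{1,\sqrt{\log n/k}\}$ with probability at least $1-n^{-2}$.*

When $k$ is large, the algorithm cannot resolve small clusters.

**Lemma 7.** *For $k_*\le j\le n$ there is a compactly supported $f$ extending $g$ such that, with probability $1-o(1)$ uniformly in $j$, every $k\ge j$ has $\operatorname{dis}(T_k,f)\ge c(j/n)^{\beta/(d+\beta)}$.*

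*Proof.* Let $w=c_0(j/n)^{1/(d+\beta)}$. Take two translates of the hill $Lw^\beta\kappa(\|x\|/w)$, with centers $3w$ apart and supports farther than $5/\alpha$ from that of $g$. Choose the constant $c_0\le1$ so that their height is at most $H$ and their total mass is at most $j/(2n)$. Add $bg$ to obtain a density $f$. It is the maximum of three $L$-Hölder functions, so it belongs to $\mathcal F$ and extends $g$.

With probability $1-o(1)$, the hills together contain fewer than $j$ sample points, and each contains two sample points where $f\ge Lw^\beta/2$. For $k\ge j$, a point on a hill can then be a vertex of $G_r$ only if $\alpha r>5\ge5w$. So any two vertices on the hills are adjacent.

Among the four chosen points, let $y$ become a vertex last. Let $y'$ be the other chosen point on its hill, and let $x$ be a chosen point on the other hill. Then $T_k(y,y')=T_k(y,x)$, whereas $m_f(y,y')\ge Lw^\beta/2$ and $m_f(y,x)=0$. The distortion is at least $Lw^\beta/4$. ∎

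*Proof of Theorem 4.*

*Part I: lower bounds.* Use Lemma 6 for $k\le k_*$, and Lemma 7 with $j=k$ for $k\ge k_*$. For the second assertion, take the density of Lemma 7 with $j=k_*$, and apply Lemma 6 to it with a union bound over $k\le k_*$.

*Part II: upper bound.* Let $\Delta=C_1\bigl(\sqrt{\log n/k}+(k/n)^{\beta/(d+\beta)}\bigr)$ for a large constant $C_1$. We may assume $\Delta<\Lambda$, so that $k\ge(C_1/\Lambda)^2\log n$. For $\lambda\in[\Delta,\Lambda]$, define $r=r(\lambda)$ by $nv_dr^d\lambda=k$. Then $r^\beta\le v_d^{-\beta/d}C_1^{-(d+\beta)/d}\Delta$. For large $C_1$, the density therefore varies by at most $\Delta/4$ over distance $(1+\alpha)r$.

By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), the following holds with probability at least $1-1/n$: every ball with expected count $\mu$ has count within $C(\sqrt{\mu\log n}+\log n)$ of $\mu$.

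A ball of radius $r$ has expected count at least $k+C_1\sqrt{k\log n}/(4\Lambda)$ if $f\ge\lambda+\Delta/2$ at its center. It has expected count at most $k-C_1\sqrt{k\log n}/(4\Lambda)$ if $f\le\lambda-\Delta/2$ there. A ball of radius $\alpha r/4$ centered in $\{f\ge\lambda\}$ has expected count at least $\frac34(\alpha/4)^dk$. So for large $C_1$, and simultaneously for all $\lambda\in[\Delta,\Lambda]$:

- every sample point with $f\ge\lambda+\Delta/2$ is a vertex of $G_r$;
- every vertex of $G_r$ has $f>\lambda-\Delta/2$;
- every point of $\{f\ge\lambda\}$ is within $\alpha r/4$ of $X_n$.

By Lemma 1, the sample points within $\alpha r/4$ of a connected subset of $\{f\ge\lambda+\Delta\}$ lie in one component of $G_r$.

Let $x,y\in X_n$. If $m_f(x,y)\ge2\Delta$, apply this with $\lambda=m_f(x,y)-\Delta$ to get $m_{T_k}(x,y)\ge m_f(x,y)-2\Delta$. The inequality is trivial otherwise.

For the other direction, suppose $t=m_{T_k}(x,y)\ge3\Delta$ and take $\lambda=t-2\Delta$. Follow a ray from $x$ until $f$ first equals $t-\Delta$. Applying the connectivity statement to this segment shows that the component of $x$ in $G_r$ contains a point with $f<t$. That component is not contained in $T_k(x,y)$, so it contains $T_k(x,y)$, and hence $y$. On the resulting polygonal path from $x$ to $y$ we have $f\ge\lambda-3\Delta/4$. Thus $m_f(x,y)\ge t-3\Delta$, which is again trivial if $t<3\Delta$.

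Hence $\mathbb E\operatorname{dis}(T_k,f)\le3\Delta+\Lambda/n\le C\Delta_k$. ∎

## Appendix A Proofs

### A.1 Proof of Lemma 3

Condition on the position $x$ of one sample point. Apply (2) to the other $n-1$ points with $t=3\log n$, taking $\phi=K_x$ for parts 1 and 2 and $\phi=K_x-K_u$ for part 3. In each case $|\phi|=O(h^{-d})$ and $\int\phi^2f\le\gamma h^{-d}$, where respectively
$$
\gamma=C,\qquad\gamma=C\delta,\qquad\gamma=C\delta^{2\beta},
$$
with $C$ independent of $\delta$. The second bound holds because $f\le2\delta$ on the support of $K_x$ for large $n$. The third holds because $|K_x-K_u|\le\delta^\beta/(I_1h^d)$, on a support of volume $O(h^d)$.

By (3), $\log n/(nh^d)=O(a^2)$. The deviation is thus at most $C\sqrt\gamma\,a+O(a^2)$, except with probability $2n^{-3}$. The conditioned point contributes a further $O(1/(nh^d))=o(a)$. Choose $\delta$ small, and take a union bound over the sample points and the elements of $Z$. ∎

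### A.2 Proof of Lemma 4

Choose $\lambda\in[(1-2\varepsilon)\Lambda,\Lambda)$ with $\lambda>1/\operatorname{vol}\mathcal M$, and $f\in\mathcal F$ with $\max f>\lambda$.

On $\mathbb R^d$, set $f_*(x)=\min\{\lambda,f(tx)\}$, where $t^d=\int\min\{\lambda,f\}<1$.

On a compact manifold, choose $t<1$ with $t\max f>\lambda$, and set $f_*=\min\{\lambda,tf+b\}$. Its integral is below one at $b=0$ and above one at $b=\lambda$, so some $b$ makes it a density.

In both cases $f_*$ has Hölder constant below $L$ and equals $\lambda$ on an open set. Take normal coordinates at a point of this set, with volume density $J$, so that $J(0)=1$. Replace the first coordinate by $\int_0^{x_1}J(s,x_2,\dots,x_d)\,ds$. This change has Jacobian $J$, and its differential at the origin is the identity. The new chart therefore preserves volume, and it has the required effect on distances on a small enough cube. ∎

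### A.3 Proof of Lemma 5

Let $f_0$ be the density with $\omega=0$. The posterior probability that $\omega_i=\psi$ is proportional to
$$
\mathcal L_i(\psi)=\prod_{x\in X_n}(1+u(x)),
\qquad
u(x)=\frac{a\,\psi((x-c_i)/h)}{f_0(x)},
$$
where $u=0$ outside the support of the numerator.

Condition on any $\omega$ with $\omega_i=0$. On the support of $u$ we have $f_\omega=f_0=\lambda+O(a)$. By (3) and (7),
$$
\mathbb Eu=0,\qquad|u|=O(a),\qquad
n\,\mathbb Eu^2=(1+o(1))\frac{na^2h^d}\lambda\int\psi^2\le(2+o(1))(1-2\varepsilon)\ell.
$$
Since $\log(1+u)=u-(\frac12+o(1))u^2$, the variable $\log\mathcal L_i(\psi)$ has mean at least $-(1-2\varepsilon+o(1))\ell$ and variance $O(\ell)$. Also $\mathbb E\mathcal L_i(\psi)=1$. The set $\Psi$ is fixed and finite, so by the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$
\min_{\psi\in\Psi}\mathcal L_i(\psi)\ge e^{-(1-3\varepsilon/2)\ell},
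\qquad
\sum_{\psi\in\Psi}\mathcal L_i(\psi)\le e^{\varepsilon\ell/2}.
$$
This gives the first condition for ambiguity.

For the second, cover $B$ by finitely many subsets of $B$, each of positive volume and diameter at most $\tau/4$. Their images in $B_i$ have mass at least $ch^d$, and $nh^d\to\infty$. So all are occupied with probability $1-o(1)$.

These bounds are uniform in $i$ and $\omega$. Hence the expected number of sites which have $\omega_i=0$ but are not ambiguous is $o(N)$. With probability $1-o(1)$, at least $N/(2|\Psi|)$ sites have $\omega_i=0$. Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 6

Let $\lambda$ be the value of $f$ on $B_0$. Define $s,\mu,\gamma,r$ by
$$
s=\tfrac1{20}\bigl(\sqrt{k\log n}+\log n\bigr),\qquad\mu=k+s,\qquad\gamma=s/\mu,\qquad nv_dr^d\lambda=\mu.
$$
Since $k\le k_*$, $\beta\le1$ and $d\ge2$, we have, uniformly in $k$,
$$
\frac{\log n}{800}\le\frac{s^2}\mu\le\frac{\log n}{10},
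\qquad
\gamma\asymp\min\Bigl\{1,\sqrt{\tfrac{\log n}k}\Bigr\},
\qquad
\mu\le n^{2/5+o(1)},
\qquad
r^\beta=o(\gamma).
\tag{9}
$$
The last relation holds because $r^\beta=O((k_*/n)^{\beta/d})$, while $\gamma\ge c(k_*/n)^{\beta/(d+\beta)}$.

Replace the sample by a Poisson process of intensity $nf$. Conditioning it to have $n$ points multiplies probabilities by at most $3\sqrt n$. So a failure probability of $O(n^{-4})$ in the Poisson model suffices.

*Part I: some point of the process in $B_0$ is not a vertex of $G_r$.* Let $\Pi$ be Poisson with mean $\mu$, and put $j=k-2$. Stirling's formula and $j\log(\mu/j)\ge j(1-j/\mu)$, with both sides zero if $j=0$, give
$$
\Pr(\Pi=j)\ge ck^{-1/2}e^{-(s+2)^2/\mu}\ge n^{-3/10-o(1)}.
$$
Pack $cn/\mu\ge n^{3/5-o(1)}$ disjoint balls of radius $2r$ in $B_0$. For one of them, let $Y$ count the non-vertices in the concentric ball of radius $r/2$. This smaller ball has diameter $r$, so $Y\le k$. The Mecke formula gives $\mathbb EY=2^{-d}\mu\Pr(\Pi\le k-2)$. Hence
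$$
\Pr(Y>0)\ge\mathbb EY/k\ge n^{-3/10-o(1)}.
$$
These events are independent for the different balls. The probability that none occurs is at most $\exp(-n^{1/4})$.

*Part II: a component of $G_r$ runs downhill from $B_0$.* Let $u$ be the first point on the positive first axis with $f(u)=\lambda(1-\gamma/8)$. It lies in the support of $g$. Tile space by cubes of side $\alpha r/\sqrt{d+3}$, so that points in cubes sharing a face are within $\alpha r$ of each other.

Let $A$ be a constant integer, chosen below. Along the segment from $0$ to $u$, take a strip which is $A$ cubes wide in the second coordinate and one cube thick in any further coordinates. Let it consist of consecutive $A\times A$ blocks, the first containing $0$ and the last containing $u$. By (9), for large $n$:

- the number of blocks is between $2$ and $n$, and the first block lies in $B_0$;
- $f\ge\lambda(1-\gamma/4)$ within distance $r$ of the strip;
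- $f\le\lambda(1-\gamma/16)$ on the last block.

Independently color each point red with probability $\gamma/4$ and blue otherwise. The two colors form independent Poisson processes. Call a cube of the strip *good* if it contains a red point and its lexicographically first red point has at least $k$ blue points within distance $r$. That red point is then a vertex of $G_r$.

The red count of a cube has mean at least $c\gamma\mu=cs\ge c\log n$. Given the red points, the blue count in question is Poisson with mean at least $\mu(1-\gamma/4)^2\ge k+s/2$. It is below $k$ with probability at most $e^{-s^2/(8\mu)}$. So a cube is bad with probability at most $n^{-c_1}$, where $c_1>0$ does not depend on $A$.

Goodness depends only on the colored process within distance $r$ of the cube. Any $A$ cubes include at least $c_2A$ whose $r$-neighborhoods are disjoint, where $c_2>0$ depends only on $d$ and $\alpha$. Thus a given pair of consecutive blocks contains $A$ or more bad cubes with probability at most $2^{2A^2}n^{-c_1c_2A}$. Choose $A\ge5/(c_1c_2)$. With probability $1-O(n^{-4})$, every such pair has fewer than $A$ bad cubes.

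On this event, every pair of consecutive blocks has an entirely good row, and every block has an entirely good column. The column of a block crosses the rows of the pairs to which it belongs. These rows and columns therefore give a path in $G_r$ from a vertex $x$ in the first block to a vertex $z$ in the last.

Finally, let $y\in B_0$ be the non-vertex from Part I. Any cluster containing $x$ and $y$ is a component of some $G_{r'}$ with $r'>r$, so it contains $z$. Hence $m_{T_k}(x,y)\le\lambda(1-\gamma/16)$, whereas $m_f(x,y)=\lambda$. The lemma follows from (9). ∎
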